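# Reciprocal Synthetic Learner for Panel Data: Minimax Rates in the Gaussian Two-side Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-side synthetic learners estimate heterogeneous treatment effects by regressing treated units on controls and controls on treated units. With $N$ units in two groups of comparable size, $T_0$ pre-treatment periods and $T_1$ post-treatment periods, Shen, Wan, Cai and Song (2022) state a mean squared error of order $(N^{-1}+T_0^{-1})/T_1$. We determine how far this rate can be improved. We consider centered Gaussian panels that are independent over time, with bounded average variance, well-conditioned errors and features, and a linear effect function. No factor structure is assumed. When $T_0$ is at least $T_1$ and at least a constant multiple of the number of features, the minimax rate is

$$\frac1{T_1}\left(\frac1N+\frac1{\sqrt{NT_0}}+\frac{\omega}{T_0}\right).$$

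Here $\omega\in[0,1]$ bounds the distance between one weight matrix and a multiple of the transpose of the other. White errors on both sides, as used in the original analysis, force $\omega=0$. The term $1/(T_0T_1)$ then disappears, and the effect can be learned from a fixed number of periods. A single least squares fit attains the rate without knowing $\omega$. For a design with full overlap, we show that the first two terms remain necessary when the weights have $\ell_1$ norm at most one and also hold under treatment.

## 1 Introduction

The synthetic control (SC) method (Abadie et al., 2010) is increasingly applied to panels with many treated units, where one can ask how the effect varies with unit features. Shen et al. (2022) proposed two kinds of learners for this heterogeneous treatment effect (HTE). Their one-side learners impute the treated units from the controls and regress the imputed effects on the features. Their two-side learners also impute the controls from the treated units.

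For a linear HTE function, $m$ treated units and $n$ controls, they state the mean squared error (MSE) rates $(m^{-1}+n^{-1}+T_0^{-1})/T_1$ and $\{(m+n)^{-1}+T_0^{-1}\}/T_1$ for the two-side learners. Both rates stop improving once the groups are larger than $T_0$. This situation is common, and their own application has 459 units and 120 pre-treatment periods. Also, when $m\asymp n$, the rates show no gain from the second side. It is natural to ask whether the term $1/(T_0T_1)$ is necessary, and what the second regression is worth.

**Contributions.** We answer both questions for centered Gaussian panels that are independent over time, under the scale conditions in Section 3 and with a linear HTE function. The rates in this paragraph and the next three assume comparable group sizes, well-conditioned features, $T_1\le T_0$, and $T_0$ at least a constant multiple of the number of features.

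First, we show that the two regressions constrain each other. If both have white errors, one weight matrix is a multiple of the transpose of the other. We call this property *reciprocity* and measure its failure by a number $\omega$. Under reciprocity, every observed cross-section supplies a weighting of the treated units together with a noisy copy of its ideal synthetic control.

Second, we use this fact to build the Reciprocal Synthetic Learner (RSL). It is unbiased, and its MSE is of order at most $\{N^{-1}+(NT_0)^{-1/2}+\omega T_0^{-1}\}/T_1$, where $N=m+n$. With white errors and $N\ge T_0$, this improves the earlier rate by the factor $\sqrt{N/T_0}$. The number of factors may exceed the number of periods.

Third, we prove matching lower bounds. With unrestricted weights, all three terms are necessary for every feature design. In that class, one-side learners with a least squares second stage cannot remove $1/(T_0T_1)$ in wide panels, even at $\omega=0$. For a design with full overlap, the first two terms remain necessary under the $\ell_1$ constraints and the common-weights assumption of Shen et al. (2022).

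## 2 Related Works

**HTE estimation.** The learners of Shen et al. (2022) adapt meta-learners for independent observations, such as the X-learner of Künzel et al. (2019). Minimax rates for independent observations are studied by Kennedy et al. (2024) and Liu and Neykov (2026). Those rates are governed by smoothness. In our problem the difficulty is the unknown dependence across units.

**SC with many treated units.** Ben-Michael et al. (2022) combine separate and pooled SC fits, and Abadie and Zhao (2021) weight both groups when designing experiments. Shen, Song and Abadie (2025) fit all one-side weights jointly by the multivariate square-root Lasso. They allow serial dependence, and their bound for the average effect relies on sparsity of the whole weight matrix. Our upper bound needs no sparsity, and Proposition 1 below covers both separately and jointly fitted one-side weights.

**Panels with weak or many factors.** Estimation from a fixed number of periods is classical when there are fewer factors than periods (Holtz-Eakin et al., 1988; Ahn et al., 2013). Zhu (2019) gives minimax results with weak factors. Armstrong et al. (2022) obtain uniform guarantees under a rank or nuclear norm bound, and Alexopoulos (2026) extends such bias-aware inference to causal panels. We replace the rank bound by reciprocity. We know of no earlier minimax analysis of the two-side model, or of the dependence on $\omega$.

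**Sources of our tools.** Reciprocity is the symmetry condition for Gaussian conditional autoregressions (Besag, 1974). Fan and Liao (2022) use an initial cross-section as projection weights in a model with a bounded number of factors. Our least squares step is a covariance adjustment in the sense of Rao (1967). The reduction by rotation invariance in Theorem 2 follows Chamberlain and Moreira (2009) and Onatski et al. (2013). The scale $\sqrt{N/T}$ in our hard instances is the spiked covariance threshold of Baik et al. (2005).

## 3 Problem Formulation

### 3.1 Setup

There are $m$ treated units, $n$ controls and $T=T_0+T_1$ periods. Let $y_t\in\mathbb R^m$ and $z_t\in\mathbb R^n$ be the untreated potential outcomes of the two groups. Their feature matrices are $X\in\mathbb R^{m\times d}$, of rank $d$, and $X^c\in\mathbb R^{n\times d}$. Features and assignments are fixed, and no ignorability condition is imposed. Let $D\in\{0,1\}^T$ indicate the periods $t>T_0$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|e\|_\Sigma^2=e^\top\Sigma e$.

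**Assumption 1 (Linear HTE).** We observe $z_t$ and $y_t^{\rm obs}=y_t+D_t(X\beta+\bar\epsilon_t)$. The entries $\bar\epsilon_{i,t}$ are independent of each other and of the untreated panel, and have mean zero.

The estimand is $\tau(x)=x^\top\beta$. We write $\ell(x)=x^\top(X^\top X)^{-1}x$, which is of order $\|x\|^2/m$ for well-conditioned features.

**Assumption 2 (Gaussian panel).** The vectors $(y_t,z_t)$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ unknown and positive definite.

Let $\Sigma_y,\Sigma_z$ be the diagonal blocks of $\Sigma$. The two SC regressions are

$$y_t=Wz_t+\varepsilon_t,\qquad z_t=Vy_t+\eta_t, \tag{1}$$

where $\varepsilon_t$ is independent of $z_t$ and $\eta_t$ is independent of $y_t$. Put $\Psi_y=\operatorname{Cov}(\varepsilon_t)$ and $\Psi_z=\operatorname{Cov}(\eta_t)$. We fix a constant $A\ge4$ throughout.

**Assumption 3 (Scale).** We have $\operatorname{tr}\Sigma\le AN$ and $\operatorname{Var}(\bar\epsilon_{i,t})\le A$, and the eigenvalues of $\Psi_y$ and $\Psi_z$ lie in $[1/A,A]$.

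### 3.2 Model Classes of Interest

Define the *reciprocity defect*

$$\omega(\Sigma)=\min_{0\le\kappa\le A^2}\|W^\top-\kappa V\|.$$

Let $\mathcal P(\omega)$ be the class of models that satisfy Assumptions 1–3 with $\omega(\Sigma)\le\omega$. Let $\mathcal S$ be the class of models that satisfy Assumptions 1–3 with $\bar\epsilon=0$ and the following three conditions.

- **(S1) White errors:** $\Psi_y=s^2I$ and $\Psi_z=\tilde s^2I$.
- **(S2) Bounded weights:** every row of $W$ and of $V$ has $\ell_1$ norm at most one.
- **(S3) Common weights:** $X^c\beta=VX\beta$, so the second regression in (1) also holds under treatment.

This is the Gaussian version of the two-side model of Shen et al. (2022). Conditions (S2) and (S3) come from their Section 4. Condition (S1) is used in their Appendix C.2, explicitly for one side and by analogy for the other.

**Lemma 1 (Reciprocity).** Under Assumptions 2 and 3, $W^\top=\Psi_z^{-1}V\Psi_y$ and $\|W\|\le A$. In particular, (S1) implies $W^\top=(s^2/\tilde s^2)V$, and so $\mathcal S\subset\mathcal P(0)$.

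**Remark 1.** The system (1) can be solved for $(y_t,z_t)$ in terms of $(\varepsilon_t,\eta_t)$; see Appendix A.1. If the errors have mean zero and errors from different periods are uncorrelated, the panel inherits both properties. Assumption 2 adds normality to these conditions.

**Remark 2.** Reciprocity also holds for some models with correlated errors. Take a factor model with standard normal factors, unit noise and loading matrices $B_y,B_z$ such that $B_y^\top B_y=B_z^\top B_z=G$. Then $W=B_y(I+G)^{-1}B_z^\top=V^\top$, and both error covariances lie between $I$ and $2I$. Subject to the trace bound, this model is in $\mathcal P(0)$ for any number of factors of any strength.

The minimax risk over a class $\mathcal C$ is

$$\mathcal R(\mathcal C,x)=\inf_{\hat\tau}\sup_{\mathcal C}\mathbb E\{\hat\tau-\tau(x)\}^2,$$

where the infimum is over all estimators based on the observed panel and the features.

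## 4 Methodology

For weights $u\in\mathbb R^m$ and $w\in\mathbb R^n$ with $X^\top u=x$, the post-treatment contrast $u^\top y_t^{\rm obs}-w^\top z_t$ has mean $\tau(x)$. Its untreated part has variance

$$R(u,w)=u^\top\Psi_yu+\|W^\top u-w\|_{\Sigma_z}^2. \tag{2}$$

Thus the ideal synthetic control for $u$ is $W^\top u$. A one-side learner fixes $u=X(X^\top X)^{-1}x$ and must learn this $n$-vector from $T_0$ periods.

Reciprocity offers another route. Suppose that $W^\top=\kappa V$, and use an earlier cross-section $y_s$ as the treated weights. Its ideal synthetic control is

$$W^\top y_s=\kappa Vy_s=\kappa(z_s-\eta_s).$$

Up to scale and noise, this is the control cross-section from the same date, which we observe. We therefore let the weights on both groups range over spans of earlier cross-sections.

> **Algorithm 1: Reciprocal Synthetic Learner (RSL)**
>
> **Input:** the panel, the features $X$ and a point $x$. Put $L=\lfloor T_0/9\rfloor$.
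>
> **Step 1. Candidate weights:** Let $\mathcal U$ be the span of the columns of $X$ and of $y_1,\dots,y_L$. Let $\mathcal Z$ be the span of $z_1,\dots,z_{2L}$.
>
> **Step 2. Least squares:** Choose $(\hat u,\hat w)\in\mathcal U\times\mathcal Z$ to minimize $\sum_{t=2L+1}^{T_0}(u^\top y_t-w^\top z_t)^2$ subject to $X^\top u=x$.
>
> **Step 3. HTE estimation:** Return $\hat\tau(x)=T_1^{-1}\sum_{t>T_0}(\hat u^\top y_t^{\rm obs}-\hat w^\top z_t)$.

Step 2 is an ordinary regression with at most $T_0/3$ free coefficients. The algorithm does not use $A$, $\kappa$ or $\omega$.

## 5 Theory

We first bound the error of RSL and then give the lower bounds. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $A$. The proofs are in the appendix and do not rely on the results of Shen et al. (2022).

**Theorem 1 (Convergence rate of RSL).** Let $T_0\ge18(d+1)$ and $\omega\ge0$. For every model in $\mathcal P(\omega)$ and every $x$, RSL is unbiased and

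$$\mathbb E\{\hat\tau(x)-\tau(x)\}^2\le C\,\frac{\ell(x)}{T_1}\left(1+\sqrt{\frac N{T_0}}+\omega\frac N{T_0}\right).$$

If $\omega=0$ and $\ell(x)\asymp1/N$, RSL is consistent as $N\to\infty$ with $T_0$ and $T_1$ fixed. The theorem does not use (S3), which concerns outcomes that are never observed.

**Theorem 2 (Lower bound for every design).** Let $\min(m-d,n)\ge N/A$ and $0\le\omega\le1$. For every $X$ of rank $d$ and every $x$,

$$\mathcal R(\mathcal P(\omega),x)\ge c\,\frac{\ell(x)}{T_1}\left(1+\sqrt{\frac NT}+\omega\frac NT\right).$$

The bound already holds over models with $\Psi_z=I$ and $I\preceq\Psi_y\preceq(1+\omega)I$.

Note that the defect enters the squared error linearly. It begins to matter at $\omega\asymp\sqrt{T/N}$.

The models used for Theorem 2 need not satisfy (S2) or (S3). These conditions might allow a faster rate, especially since (S3) ties $\beta$ to the pre-treatment distribution. The next result rules this out in the worst case.

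**Theorem 3 (Lower bound in the constrained two-side model).** Let $m,n\ge22$. There is a design with an intercept and two bounded features that takes five values, each held by at least $\min(m,n)/44$ units in each group. For one of these values $x_*$ and an absolute constant $c>0$,

$$\mathcal R(\mathcal S,x_*)\ge\frac c{T_1}\left(\frac1N+\frac1{\sqrt{NT}}\right).$$

**Corollary 1 (Minimax rates).** Let $\min(m-d,n)\ge N/A$ and $T_0\ge\max\{T_1,18(d+1)\}$. For every design, every $x$ and every $\omega\in[0,1]$,

$$\mathcal R(\mathcal P(\omega),x)\asymp\frac{N\ell(x)}{T_1}\left(\frac1N+\frac1{\sqrt{NT_0}}+\frac\omega{T_0}\right).$$

For the design of Theorem 3,

$$\mathcal R(\mathcal S,x_*)\asymp\frac1{T_1}\left(\frac1N+\frac1{\sqrt{NT_0}}\right).$$

RSL attains both rates.

This follows from Theorems 1–3, since $T\le2T_0$ and $\ell(x_*)\le44/\min(m,n)$. Under these conditions, the rate of Shen et al. (2022) is optimal over $\mathcal S$ when $N\lesssim T_0$. When $N\gg T_0$, it can be improved by the factor $\sqrt{N/T_0}$, and in the worst case by no more.

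Finally, we show that the treated weights must adapt to the data.

**Proposition 1 (One-side learners).** Let $\min(m,n)\ge2T_0$ and $h=X(X^\top X)^{-1}x$. Consider any estimator $T_1^{-1}\sum_{t>T_0}(h^\top y_t^{\rm obs}-\hat w^\top z_t)$ in which $\hat w$ depends only on the features and the pre-treatment data. Its maximum MSE over $\mathcal P(0)$ is at least $N\ell(x)/(8T_0T_1)$.

This covers the one-side X-learner with a least squares second stage, for which $\hat w=\widehat W^\top h$, however $\widehat W$ is fitted on the pre-treatment data.

## 6 Discussions

In the Gaussian model, the second regression is useful because it constrains the first. Under reciprocity, it replaces $1/T_0$ in the rate by the geometric mean of $1/T_0$ and $1/N$.

Several limitations remain. First, our upper bound uses normality and independence over time, and it does not cover trends. The lower bounds apply to any larger class that does allow them. Second, RSL reweights the treated units, so it relies on the linear effect model being correct. Third, Theorem 3 concerns one design. The lower bound $\omega/T_0$ and Proposition 1 are proved without (S2) and (S3), and we do not know the exact dependence on $\omega$ under those constraints.

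## Appendix A. Proofs

### A.1 Proof for Lemma 1

Block inversion gives

$$\Sigma^{-1}=\begin{pmatrix}\Psi_y^{-1}&0\\0&\Psi_z^{-1}\end{pmatrix}\begin{pmatrix}I&-W\\-V&I\end{pmatrix},\qquad \Psi_y^{-1}=\Sigma_y^{-1}+V^\top\Psi_z^{-1}V. \tag{3}$$

Symmetry of $\Sigma^{-1}$ gives $W^\top\Psi_y^{-1}=\Psi_z^{-1}V$. Positive definiteness gives $\|\Psi_y^{-1/2}W\Psi_z^{1/2}\|<1$, and hence $\|W\|\le A$. The second factor in (3) is invertible, which justifies Remark 1. ∎

Conversely, any $V$ with $\|V\|<1$ defines a model through (3) with $W=V^\top$ and $\Psi_y=I$, $\Psi_z=I$. We call it the *white model* of $V$. If $\sigma_j$ are the singular values of $V$, then

$$\Sigma_y=(I-V^\top V)^{-1},\qquad \operatorname{tr}\Sigma=N+2\sum_j\frac{\sigma_j^2}{1-\sigma_j^2}. \tag{4}$$

### A.2 Auxiliary Lemmas

We write TV for total variation distance and use three standard facts.

**(F1)** Suppose that two priors on a class fix $\tau(x)$ at values a distance $b$ apart, and that the marginal laws of the data are within $1/2$ in TV. Then the minimax risk is at least $b^2/16$ (Le Cam's method).

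**(F2)** By Pinsker's inequality, $\mathcal N(\Delta,\Lambda I)$ and $\mathcal N(0,\Lambda I)$ are within $\|\Delta\|/(2\sqrt\Lambda)$ in TV. Also, let $\Omega_0,\Omega_1$ be precision matrices and $E=\Omega_0^{-1/2}(\Omega_1-\Omega_0)\Omega_0^{-1/2}$. If $\|E\|_F\le1/2$, the corresponding centered Gaussian samples of size $T$ are within $\sqrt T\|E\|_F$ in TV.

**(F3)** Let $B\sim\mathcal W_q(\nu)$ be a standard $q\times q$ Wishart matrix with $\nu$ degrees of freedom. For $\nu>q+1$ and $\nu>q+3$, respectively (von Rosen, 1988),

$$\mathbb EB^{-1}=\frac{I}{\nu-q-1},\qquad \mathbb EB^{-2}=\frac{(\nu-1)I}{(\nu-q)(\nu-q-1)(\nu-q-3)}.$$

**Lemma A.1.** Let $G$ be a $q\times L$ standard Gaussian matrix. Let $\mathcal E\subset\mathbb R^q$ be a subspace of dimension $k\le3L/4-1$, with projector $\Pi$, and let $g\in\mathcal E$. There is a vector $v=v(G)$ such that $Gv=g+\xi$, where $\xi\perp\mathcal E$ and

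$$\mathbb E\xi=0,\qquad \mathbb E\xi\xi^\top=\mathbb E\|v\|^2\,(I-\Pi),\qquad \mathbb E\|v\|^2\le4\|g\|^2/L.$$

*Proof.* Let $v$ be the minimum-norm solution of $\Pi Gv=g$. By (F3), $\mathbb E\|v\|^2=\|g\|^2/(L-k-1)$. The matrix $(I-\Pi)G$ is independent of $v$, so $\xi=(I-\Pi)Gv$ has the stated moments. ∎

**Lemma A.2.** Let $B\sim\mathcal W_T(\nu)$ with $\nu\ge9T$. For every symmetric matrix $U$, we have $\operatorname{TV}(B+U,B)\le\|U\|_F/\sqrt\nu$.

*Proof.* The density $\varphi$ is proportional to $\det(B)^ae^{-\operatorname{tr}B/2}$ on the positive definite cone, where $a=(\nu-T-1)/2>2$. Its extension by zero is twice continuously differentiable, with integrable derivatives. Hence the distance is at most $\frac12\int|\partial_U\varphi|\le\frac12\sqrt{\mathcal I}$, where

$$\mathcal I=\mathbb E(\partial_U\log\varphi)^2=-\mathbb E\,\partial_U^2\log\varphi=a\,\mathbb E\operatorname{tr}(B^{-1}UB^{-1}U)\le a\,\mathbb E\operatorname{tr}(B^{-2}U^2).$$

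By (F3), the last expression is at most $2\|U\|_F^2/\nu$. ∎

**Lemma A.3.** Let $P_{\pi,\mu}=\frac{1+\pi}2\mathcal N(\mu,I)+\frac{1-\pi}2\mathcal N(-\mu,I)$. If $\|\mu\|,\|\mu'\|\le\varrho\le1$, then for an absolute constant $C$,

$$\chi^2(P_{\pi,\mu'}\,\|\,P_{0,\mu})\le C\varrho^2\left(\|\mu'-\mu\|^2+\pi^2\right).$$

*Proof.* Relative to $\mathcal N(0,I)$, the density of $P_{\pi,\mu}$ at $z$ is $e^{-\|\mu\|^2/2}(\cosh\mu^\top z+\pi\sinh\mu^\top z)$. For $\pi=0$ it is at least $e^{-1/2}$. Gaussian integration therefore bounds the divergence by

$$e^{1/2}\left\{\cosh\|\mu'\|^2-2\cosh(\mu^\top\mu')+\cosh\|\mu\|^2+\pi^2\sinh\|\mu'\|^2\right\}.$$

The first three terms in braces sum to $\sum_{j\ge1}\|\mu'^{\otimes2j}-\mu^{\otimes2j}\|^2/(2j)!$. The claim follows from $\|\mu'^{\otimes2j}-\mu^{\otimes2j}\|\le2j\varrho^{2j-1}\|\mu'-\mu\|$ and $\sinh\varrho^2\le2\varrho^2$. ∎

### A.3 Proof for Theorem 1

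We show that RSL nearly minimizes $R$ over the candidate weights, and then exhibit a good candidate. Note that $L\ge2(d+1)$ and $L\ge T_0/18$.

**Step 1: Reduce to the best candidate.** Given the pre-treatment data, the error

$$\hat\tau(x)-\tau(x)=T_1^{-1}\sum_{t>T_0}(\hat u^\top y_t-\hat w^\top z_t+\hat u^\top\bar\epsilon_t)$$

has mean zero. Since $\|u\|^2\le AR(u,w)$ by (2), its variance is at most $(1+A^2)R(\hat u,\hat w)/T_1$.

Now condition only on the first $2L$ periods. The feasible set in Algorithm 1 is an affine space of dimension $r\le3L$. Let $R^*$ be the minimum of $R$ on this space. The contrast that attains $R^*$ is uncorrelated with, and hence independent of, the contrasts along the $r$ free directions.

The fit is therefore a Gaussian linear regression with $r$ regressors, noise variance $R^*$ and $\nu=T_0-2L\ge7L$ observations. By (F3), the conditional mean of $R(\hat u,\hat w)$ is $R^*\{1+r/(\nu-r-1)\}\le2R^*$. It remains to bound $\mathbb ER(u,w)$ for one feasible pair, which may depend on $\Sigma$ and on the first $2L$ periods.

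**Step 2: Choose the treated weights.** Put

$$\lambda=\frac{4AN}L,\qquad \theta^2=\frac{\lambda}{1+\omega^2\lambda},\qquad F=\min(\Sigma_y/\lambda,I),$$

where the minimum is applied to the eigenvalues. Let $a=X(X^\top X+\theta X^\top FX)^{-1}x$ and $J=a^\top Fa$. Then

$$X^\top(a+\theta Fa)=x,\qquad \|a\|^2+\theta J=x^\top(X^\top X+\theta X^\top FX)^{-1}x\le\ell(x). \tag{5}$$

Write $\mathbf Y=(y_1,\dots,y_L)=\Sigma_y^{1/2}G$. Apply Lemma A.1 with $g=\theta\Sigma_y^{-1/2}Fa$, and with $\mathcal E$ spanned by $g$ and the columns of $\Sigma_y^{1/2}X$. Its dimension is at most $d+1\le3L/4-1$. We obtain $v$ with

$$\mathbf Yv=\theta Fa+\Sigma_y^{1/2}\xi,\qquad X^\top\Sigma_y^{1/2}\xi=0.$$

By (5), the vector $u=a+\mathbf Yv\in\mathcal U$ satisfies $X^\top u=x$. Since $F\Sigma_y^{-1}\preceq I/\lambda$, we have $\|g\|^2\le\theta^2J/\lambda$. Using also $F^2\preceq F$ and $\operatorname{tr}\Sigma_y\le AN$, we get

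$$AN\,\mathbb E\|v\|^2\le\theta^2J,\qquad \mathbb E\|\mathbf Yv\|^2\le2\theta^2J. \tag{6}$$

**Step 3: Apply reciprocity.** Let $\kappa$ attain $\omega(\Sigma)$. Write $\mathbf Z_1=(z_1,\dots,z_L)=V\mathbf Y+\mathbf H$, where $\mathbf H=(\eta_1,\dots,\eta_L)$ is independent of $\mathbf Y$ and $v$. The control weights $\kappa\mathbf Z_1v$ miss the ideal weights by

$$e=W^\top u-\kappa\mathbf Z_1v=W^\top a+(W^\top-\kappa V)\mathbf Yv-\kappa\mathbf Hv.$$

Define $Q(e)=e^\top\min(\Sigma_z,\lambda I)e$. This quadratic form is bounded by both $\lambda\|e\|^2$ and $\|e\|_{\Sigma_z}^2$. Let $P$ project on the eigenvectors of $\Sigma_y$ with eigenvalue above $\lambda$. Lemma 1 and $W\Sigma_zW^\top\preceq\Sigma_y$ give

$$Q(W^\top a)\le2\lambda A^2\|Pa\|^2+2\|(I-P)a\|_{\Sigma_y}^2\le2A^2\lambda J.$$

By (6), the other two terms satisfy

$$\mathbb EQ\{(W^\top-\kappa V)\mathbf Yv\}\le2\lambda\omega^2\theta^2J,$$

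$$\mathbb EQ(\kappa\mathbf Hv)\le\kappa^2\,\mathbb E\|v\|^2\operatorname{tr}(\Sigma_z\Psi_z)\le A^5\theta^2J.$$

Since $\theta^2(1+\omega^2\lambda)=\lambda$, we conclude that $\mathbb EQ(e)\le C\lambda J$.

**Step 4: Correct the directions of large variance.** Condition on the first $L$ periods. Let $P_z$ project on the eigenvectors of $\Sigma_z$ with eigenvalue above $\lambda$. Its rank is at most $AN/\lambda=L/4\le3L/4-1$.

Write $\mathbf Z_2=(z_{L+1},\dots,z_{2L})=\Sigma_z^{1/2}G'$. Apply Lemma A.1 with $\mathcal E$ the range of $P_z$ and $g=\Sigma_z^{-1/2}P_ze$. This gives $v'$ with $\mathbf Z_2v'=P_ze+\Sigma_z^{1/2}\xi'$. Conditionally,

$$\mathbb E\|e-\mathbf Z_2v'\|_{\Sigma_z}^2\le\|(I-P_z)e\|_{\Sigma_z}^2+\frac{4\|P_ze\|^2}{L\lambda}\operatorname{tr}\{\Sigma_z^2(I-P_z)\}\le Q(e),$$

because the trace is at most $\lambda AN$.

Take $w=\kappa\mathbf Z_1v+\mathbf Z_2v'\in\mathcal Z$. By (2), (5), (6) and $\theta^2\le\lambda$,

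$$\mathbb ER(u,w)\le C(\|a\|^2+\lambda J)\le C(1+\lambda/\theta)\,\ell(x)\le C(1+\sqrt\lambda+\omega\lambda)\,\ell(x).$$

Since $\lambda\le72AN/T_0$, the theorem follows from Step 1. ∎

### A.4 Proof for Theorem 2

Take $\bar\epsilon=0$ and assume $x\ne0$. We compare $\beta=0$ with $\beta=\vartheta(X^\top X)^{-1}x/\sqrt{\ell(x)}$. Under this alternative, $\tau(x)=\vartheta\sqrt{\ell(x)}$ and $X\beta=\vartheta e_0$ for a fixed unit vector $e_0$. By (F1), it suffices to make the two laws close with $\vartheta^2T_1$ of order $1$, $\sqrt{N/T}$ and $\omega N/T$, in turn.

**Step 1: The first term.** Take $\Sigma=I$ and $\vartheta^2T_1=1$, and apply (F2). This proves the theorem when $N<21AT$. From now on we may assume $\min(m-d,n)\ge21T$.

**Step 2: Reduce by invariance.** Extend $e_0$ to a fixed orthonormal basis of the column space of $X$. Draw independent, uniformly random orthonormal bases of its orthogonal complement and of $\mathbb R^n$. We specify the untreated panel by its coordinates in these bases, each of which is a time series in $\mathbb R^T$. This defines a prior on $\Sigma$, which we use under both hypotheses. Coordinates that are not mentioned are independent standard normal.

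Let $y^0$ be the coordinate along $e_0$. Let $S_y$ be the sum of the outer products of the $m-d$ complementary coordinates, and $S_z$ the same sum for the $n$ control coordinates. By rotation invariance, the conditional law of the data given $(y^{0,\rm obs},S_y,S_z)$ is the same under both hypotheses. We need only compare the laws of this triple.

Both constructions below use independent $f\sim\mathcal N(0,\Lambda I_T)$ and $\xi,\eta\sim\mathcal N(0,I_T)$, with $\Lambda\ge2$. One control coordinate is $z^1=\rho f+\eta$, where $\rho^2=1-1/\Lambda$. For a shift $\Delta$ with $\|\Delta\|\le\sqrt\Lambda$, put $\tilde f=f+\Delta$ and $\tilde z^1=\rho\tilde f+\eta$. Writing $a\odot b=ab^\top+ba^\top$ and $\Gamma=\Delta\Delta^\top-\tilde f\odot\Delta$, we have

$$E_z:=z^1z^{1\top}-\tilde z^1\tilde z^{1\top}=\rho^2\Gamma-\rho\,\eta\odot\Delta.$$

Both $\mathbb E\|\Gamma\|_F$ and $\mathbb E\|E_z\|_F$ are at most $C\|\Delta\|\sqrt{\Lambda T}$.

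**Step 3: The second term.** Take $\Lambda=\sqrt{n/T}$, $y^0=f$ and $\Delta=\vartheta D$. By (3), this is a white model, and $\operatorname{tr}\Sigma\le N+2\Lambda\le3N$. The matrix $S_y$ is independent noise. With an independent $B\sim\mathcal W_T(n-1)$, the pair $(y^{0,\rm obs},S_z)$ equals

$$(f,\;z^1z^{1\top}+B)\qquad\text{or}\qquad(\tilde f,\;\tilde z^1\tilde z^{1\top}+B+E_z)$$

under the null and the alternative, respectively. Apply (F2) to $\tilde f$, and apply Lemma A.2 conditionally on $(\tilde f,\eta)$. The distance is at most

$$\|\Delta\|/\sqrt\Lambda+C\|\Delta\|\sqrt{\Lambda T/n}\le C\|\Delta\|/\sqrt\Lambda.$$

We may therefore take $\vartheta^2T_1=\|\Delta\|^2=c\sqrt{n/T}$, which is of order $\sqrt{N/T}$.

**Step 4: Construct the model for the third term.** If $\omega^2N<T$, the second term dominates the third. Assume $\omega^2N\ge T$, and put $p=\omega/2$ and $\Lambda=N/(21T)\ge2$. Then $p^2\Lambda\ge1/84$. Set

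$$y^0=\sqrt p\,f+\sqrt{1-p}\,\xi,\qquad y^1=\sqrt{1-p}\,f-\sqrt p\,\xi,$$

where $y^1$ is one of the complementary coordinates.

Add two groups, each with $10T$ complementary coordinates and $10T$ control coordinates. For $j=1,2$, these form $10T\times T$ matrices $Y_j$ and $Z_j=\rho_jY_j+H_j$. The entries of $Y_j$ are $\mathcal N(0,\Lambda)$, those of $H_j$ are standard normal, and all are independent. We take $\rho_1=\rho$ and $\rho_2=\rho\sqrt{1-p}$.

Here $\Psi_z=I$ and $\|V\|<1$. By (3), the eigenvalues of $\Psi_y^{-1}$ are $1$ and $1-p\rho^2$, so $I\preceq\Psi_y\preceq(1+\omega)I$. Lemma 1 gives $\|W^\top-V\|=\|V(\Psi_y-I)\|\le\omega$. Finally, $\operatorname{tr}\Sigma\le N+2(20T+1)\Lambda\le3N$. The prior is thus supported on $\mathcal P(\omega)$.

**Step 5: Compare the two laws.** Let $\Pi_j$ project on the column space of $H_j$, and put $B_j=Y_j^\top(I-\Pi_j)Y_j$. Then $B_j/\Lambda\sim\mathcal W_T(9T)$, independently of $(H_j,\Pi_jY_j)$. Therefore

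$$S_y=y^1y^{1\top}+B_1+B_2+G_y,\qquad S_z=z^1z^{1\top}+\rho^2\{B_1+(1-p)B_2\}+G_z,$$

where $f$, $\xi$, $\eta$, $B_1$, $B_2$ and the remainder $(G_y,G_z)$ are independent.

Take $\Delta=\vartheta D/\sqrt p$. Under the alternative, $y^{0,\rm obs}=\sqrt p\,\tilde f+\sqrt{1-p}\,\xi$. With $\tilde y^1=\sqrt{1-p}\,\tilde f-\sqrt p\,\xi$, we have

$$E_y:=y^1y^{1\top}-\tilde y^1\tilde y^{1\top}=(1-p)\Gamma+\sqrt{p(1-p)}\,\xi\odot\Delta.$$

Define

$$U_2=-\Gamma+p^{-1}\left\{\sqrt{p(1-p)}\,\xi+\eta/\rho\right\}\odot\Delta,\qquad U_1=E_y-U_2.$$

Then $U_1+U_2=E_y$ and $\rho^2\{U_1+(1-p)U_2\}=E_z$. Hence the triple under the alternative is obtained from the triple under the null by replacing $(f,B_1,B_2)$ with $(\tilde f,B_1+U_1,B_2+U_2)$.

The matrices $U_j$ depend only on $(\tilde f,\xi,\eta)$. Since $p^{-1}\le\sqrt{84\Lambda}$, they satisfy $\mathbb E\|U_j\|_F\le C\|\Delta\|\sqrt{\Lambda T}$. By (F2) and Lemma A.2, the distance is at most

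$$\frac{\|\Delta\|}{\sqrt\Lambda}+\frac{\mathbb E\|U_1\|_F+\mathbb E\|U_2\|_F}{3\Lambda\sqrt T}\le C\frac{\|\Delta\|}{\sqrt\Lambda}.$$

We may take $\|\Delta\|^2=c\Lambda$. Then $\vartheta^2T_1=cp\Lambda$, which is of order $\omega N/T$. ∎

### A.5 Proof for Theorem 3

All constants in this proof are absolute, and all models are white models.

**Step 1: Specify the design.** Let $k$ be the largest even integer not exceeding $\min(m,n)/11$, so that $k\ge\min(m,n)/22$. The features are $(1,x_1,x_2)$, with the following counts.

| $(x_1,x_2)$ | $(1,1)$ | $(1,-1)$ | $(1/2,0)$ | $(2,0)$ | $(0,0)$ |
|---|---|---|---|---|---|
| Treated | $k/2$ (core) | $k/2$ (core) | $k$ | $8k$ (anchors) | $m-10k$ |
| Controls | $k$ | $k$ | $k$ (core) | $k$ | $n-4k$ |

Let $x_*=(1,1,1)$ and $\beta=(0,1,b)$ with $0\le b\le1/8$. Then $\tau(x_*)=1+b$.

The matrix $V$ has two nonzero blocks. The core block links the core controls to the core treated units and is specified below. The anchor block gives each other control $j$ the weight $\tau_j/(16k)$ on each anchor, where $\tau_j\in[0,2]$ is its effect. Anchors have effect $2$, so these rows satisfy (S3). The anchor block has rank one, row sums at most $1$ and column sums $1/4$. Its norm is therefore at most $1/2$.

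**Step 2: Obtain the first term.** Take $b=0$, and let every core weight be $1/(2k)$. This fixed $V$ gives a model in $\mathcal S$ for every $\beta=(0,1-\vartheta,0)$. Since $\Psi_y=I$, the Kullback–Leibler divergence between $\vartheta$ and $0$ is $\frac12T_1\vartheta^2(k+k/4+32k)$. By Pinsker's inequality and (F1), the risk is at least $c/(kT_1)$.

Let $K\ge4$ be a large constant to be chosen at the end. The bound just obtained proves the theorem when $k<64K^2T$. Otherwise, put

$$\delta=K\sqrt{T/k}\le1/8,\qquad \rho=1-2\delta,\qquad \gamma=\frac1{k(1-\rho^2)},\qquad b_1^2=\frac{\gamma}{K^2T_1}.$$

Since $3\delta\le1-\rho^2\le4\delta$, we have

$$\gamma\ge\frac1{4K\sqrt{kT}},\qquad \gamma T\le\frac{\delta}{3K^2},\qquad k\gamma^2T\le\frac1{K^2},\qquad Tb_1^2\le\frac1{K^4}. \tag{7}$$

We will compare $b=0$ with $b=b_1$.

**Step 3: Construct the priors.** Let $r\in\{\pm1\}^k$ list the values of $x_2$ among the core treated units, so that $r\perp\mathbf 1$. Give the core controls independent hidden signs $\zeta_j$ with mean $2\rho b$. Set

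$$V_{\rm core}=\frac1k\left(\rho\,\zeta r^\top+a\mathbf 1^\top\right),\qquad a=\tfrac12\mathbf 1-\rho b\,\zeta.$$

Then $V_{\rm core}(\mathbf 1+br)=\frac12\mathbf 1$, which is (S3).

Since $|a_j|\le\rho$, the $(j,i)$ entry has absolute value $(\rho+a_j\zeta_jr_i)/k$. The rows thus have $\ell_1$ norm $\rho$, and column $i$ has $\ell_1$ norm $\rho+r_iS$, where

$$S=\zeta^\top a/k=\bar\zeta/2-\rho b,\qquad \mathbb ES^2\le1/(4k),$$

and $\bar\zeta$ is the average sign.

Our prior conditions the signs on $|S|\le\delta$. By Chebyshev's inequality, this event fails with probability at most $1/(4K^2)$. On it, all row and column norms are at most $1-\delta$. Hence (S2) holds and $\|V_{\rm core}\|\le1-\delta$. The core block has rank at most two, so (4) gives $\operatorname{tr}\Sigma\le N+4/\delta+1\le2N$. Both priors are supported on $\mathcal S$.

**Step 4: Simplify the experiment.** The units outside the core are independent of the core. Their observed means do not depend on $b$. Their precision matrix is at least $I/2$ and changes by $b_1/\sqrt8$ in Frobenius norm. By (F2) and (7), they contribute at most $1/K^2$ to the distance.

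For the core treated units, let $f_t=r^\top y_t/k$ and $g_t=\mathbf 1^\top y_t/k$. The component of $y_t$ orthogonal to $r$ and $\mathbf 1$ is independent standard noise and is unaffected by treatment. We observe $\tilde f=f+bD$ and $g+D$, and hence $g$. The time series $z^j$ of core control $j$ satisfies

$$z^j-g/2=\zeta_j\mu_b+\eta^j,\qquad \mu_b=\rho(\tilde f-bD-bg), \tag{8}$$

with independent $\eta^j\sim\mathcal N(0,I_T)$.

Given the signs, (4) shows that $\sqrt k(f_t,g_t)$ has precision matrix

$$\Omega_\zeta=\begin{pmatrix}1-\rho^2&-\rho S\\-\rho S&3/4+\rho b\bar\zeta-\rho^2b^2\end{pmatrix}.$$

Compare it with $\Omega_0=\operatorname{diag}(1-\rho^2,3/4)$. The matrix $E$ in (F2) satisfies $\|E\|_F^2\le S^2/\delta+4b^2\le1/4$. Conditioning on $|S|\le\delta$ does not increase $\mathbb ES^2$. Replacing $\Omega_\zeta$ by $\Omega_0$ therefore changes each law by at most

$$\left\{T/(4k\delta)+4Tb_1^2\right\}^{1/2}\le C/K.$$

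We then remove the conditioning on the signs, at a further cost of at most $1/(4K^2)$. In the resulting experiment, $f\sim\mathcal N(0,\gamma I_T)$, $g\sim\mathcal N(0,\frac4{3k}I_T)$ and the signs are all independent, and (8) still holds.

**Step 5: Bound the remaining distance.** By (F2), the two laws of $(\tilde f,g)$ are within $1/K$. Under $b=0$, Markov's inequality shows that the event

$$\|\tilde f\|^2\le K\gamma T,\qquad \|g\|\le1$$

has probability at least $1-2/K$. On this event, $\|\mu_{b_1}-\mu_0\|\le2\sqrt\gamma/K$, and both vectors have norm at most $\varrho=2\sqrt{K\gamma T}\le1$.

Given $(\tilde f,g)$, the $k$ series in (8) are i.i.d. with law $P_{2\rho b,\mu_b}$. By Lemma A.3 and (7), the conditional Kullback–Leibler divergence is at most

$$Ck\cdot K\gamma T\cdot\gamma/K^2\le C/K^3.$$

Pinsker's inequality and Step 4 now show that the original laws are within $C/K$ in TV. Choose $K$ so that this is at most $1/2$. By (F1) and (7), the risk is at least $b_1^2/16\ge c/(T_1\sqrt{kT})$. Combining this with Step 2 and $k\le N$ completes the proof. ∎

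### A.6 Proof for Proposition 1

Put $q=2T_0$, $\Lambda=N/q\ge2$ and $\rho^2=1-1/\Lambda$. Fix $q$-dimensional subspaces $\mathcal F\subset\mathbb R^m$ and $\mathcal F'\subset\mathbb R^n$ with $h\in\mathcal F$. Let $O$ be a uniformly random isometry from $\mathcal F$ to $\mathcal F'$, extended by zero, and take the white model of $V=\rho O$.

By (4), $\operatorname{tr}\Sigma\le3N$. The matrices $\Sigma_y$ and $\Sigma_z$ equal $\Lambda I$ on $\mathcal F$ and $\mathcal F'$, and the identity on their complements. In particular, the $y_t$ are independent of $O$.

The pre-treatment data depend on $O$ only through its restriction to the span of the $\mathcal F$-components of $y_1,\dots,y_{T_0}$. This span is a uniformly random subspace of $\mathcal F$ of half its dimension. The component $h_\perp$ of $h$ orthogonal to it therefore satisfies $\mathbb E\|h_\perp\|^2=\|h\|^2/2=\ell(x)/2$.

Given the pre-treatment data and this restriction of $O$, the vector $Oh_\perp$ has mean zero and norm $\|h_\perp\|$, while $O(h-h_\perp)$ and $\hat w$ are fixed. By (2), the average MSE is at least

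$$\frac1{T_1}\mathbb E\|\rho Oh-\hat w\|_{\Sigma_z}^2\ge\frac{\Lambda\rho^2\ell(x)}{2T_1}\ge\frac{N\ell(x)}{8T_0T_1}.\qquad∎$$
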